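\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,cite}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newcommand{\IR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\mT}{^{\mathrm{T}}}
\newcommand{\Ld}{L^{\dagger}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\stmt}[1]{\par\medskip\noindent\textbf{#1.}}
\newcommand{\pf}{\par\smallskip\noindent\textit{Proof.} }
\newcommand{\done}{\hfill$\square$\par\medskip}

\begin{document}
\title{\bf On the Worst-Case Convergence Time and Tracking Error of Undirected Networks with Active and Passive Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Yucelen's integral action protocol drives $n$ agents on a fixed, connected, undirected graph to the average of $m$ constant inputs. For unit gains and $m\ge2$, we determine its worst-case performance over input placements on every such graph. The half-life, the asymptotic time constant, and the largest error of an agent in tracking unit-speed inputs all lie within absolute constant factors of $n/m+m\Delta$, where $\Delta$ is the squared biharmonic diameter. We also find the exact leading term of the largest time constant over unweighted graphs. Finally, when each agent has one input and the algebraic connectivity $\lambda_2$ is small, we show that a rate of order $\lambda_2^2$ cannot be exceeded by any linear time-invariant Laplacian-coupled protocol that has graph-independent gains, bounded states, and exact convergence from all initial states.
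\end{abstract}

\subsection{Preliminaries}

Let $\mathcal G$ be a fixed, connected, undirected graph with $n\ge2$ nodes and positive edge weights $a_{ij}$. It is \textit{unweighted} if all these weights equal one. Its \textit{Laplacian} $L$, given by $(Lv)_i=\sum_{j\sim i}a_{ij}(v_i-v_j)$, has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$. The pseudoinverse satisfies $L\Ld=\Ld L=I-\one\one\mT/n$. We write $\chi_i$ for the $i$th unit vector, $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ for the induced norm.

The \textit{biharmonic distance} between nodes $i$ and $j$ is $|\Ld(\chi_i-\chi_j)|$. It originates in geometry processing \cite{lipman} and describes the noise response of second-order consensus networks \cite{yi}. The \textit{squared biharmonic diameter} is
\[
\Delta\triangleq\max_{i,j}|\Ld(\chi_i-\chi_j)|^2 .
\]
Since $v_i-v_j=(\chi_i-\chi_j)\mT\Ld Lv$, every $v\in\IR^n$ and every probability vector $\pi$ satisfy
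\begin{equation}
|v_i-v_j|\le\sqrt\Delta\,|Lv|,\qquad |v_i-\pi\mT v|\le\sqrt\Delta\,|Lv|. \label{osc}
\end{equation}
The vectors $\Ld\chi_i$ sum to zero, and therefore
\begin{equation}
|\Ld\chi_i|^2\le\Delta,\qquad
\lambda_2^{-2}\le\tr\bigl[(\Ld)^2\bigr]=\frac1{2n}\sum_{i,j}|\Ld(\chi_i-\chi_j)|^2\le\frac{n\Delta}2. \label{trace}
\end{equation}

\subsection{Problem Formulation}

A \textit{placement} assigns each of the inputs $c_1,\dots,c_m\in\IR$, $m\ge1$, to an agent. We write $h\sim i$ if $c_h$ is assigned to agent $i$. An agent may receive several inputs; it is \textit{active} if it receives at least one and \textit{passive} otherwise. An input sensed by several agents is listed once for each of them, which covers the non-isolated inputs of \cite{yucelen}. The protocol of \cite{yucelen}, with gains $\alpha,\gamma>0$, is
\begin{align}
\dot x_i&=-\alpha(Lx)_i+(L\xi)_i-\alpha\sum_{h\sim i}(x_i-c_h), \label{p1}\\
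\dot\xi_i&=-\gamma(Lx)_i. \label{p2}
\end{align}
Using $\sqrt\gamma\,t$ as time and $\xi/\sqrt\gamma$ as the integral state replaces $(\alpha,\gamma)$ by $(\alpha/\sqrt\gamma,1)$. We therefore take $\gamma=1$ throughout.

Let $k_i$ be the number of inputs of agent $i$, and let $E\in\{0,1\}^{n\times m}$ have $E_{ih}=1$ exactly when $h\sim i$. Set
\[
K\triangleq\operatorname{diag}(k_i),\quad p\triangleq K\one/m,\quad F\triangleq L+K,\quad f\triangleq\lambda_{\min}(F),\quad |v|_F^2\triangleq v\mT Fv.
\]
If $|v|_F=0$, then $v$ is constant and vanishes at an active agent. Hence $0<f\le\one\mT F\one/n=m/n$. Jensen's inequality gives
\begin{equation}
m(p\mT v)^2\le v\mT Kv\le|v|_F^2. \label{jensen}
\end{equation}

The target is $\epsilon\triangleq\sum_hc_h/m$ and the error is $\delta\triangleq x-\epsilon\one$. For constant inputs, let $e\triangleq\Ld L\xi-\alpha\Ld(\epsilon K\one-Ec)$. The vector $\epsilon K\one-Ec$ is orthogonal to $\one$, so $z\triangleq(\delta,e)$ obeys
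\begin{equation}
\dot z=Mz,\qquad M\triangleq\begin{bmatrix}-\alpha F&L\\-L&0\end{bmatrix}\quad\text{on }\IR^n\times\one^\perp. \label{err}
\end{equation}
The mean of $\xi$, which we have removed, is constant and does not affect $x$. We use three measures of performance.

\stmt{Definition 1} The \textit{half-life} $T$ is the least $t\ge0$ with $\|\exp(tM)\|\le1/2$. The \textit{time constant} is $T_\infty\triangleq1/\rho$, where $-\rho$ is the largest real part of an eigenvalue of $M$.

\stmt{Definition 2} The \textit{tracking error} $\Gamma$ is the supremum of $\limsup_{t\to\infty}\max_i|\delta_i(t)|$ over all initial states and all $1$-Lipschitz inputs $c_h(t)$. For given $\mathcal G$ and $m$, the maxima of $T$, $T_\infty$, and $\Gamma$ over all placements are denoted by $T^*$, $T_\infty^*$, and $\Gamma^*$.
\medskip

Every eigenvector of $M$ has $\delta\ne0$. Thus $\rho$ is also the slowest exponential rate of $\delta(t)$ itself.

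Theorem 1 of \cite{yucelen} states that, for unit gains, (\ref{err}) is Lyapunov stable and $\delta(t)\to0$. It gives no rate. The case $K=I$ is the proportional-integral estimator of \cite{freeman}, which decouples in the eigenbasis of $L$; for a general placement, $K$ and $L$ do not commute. For time-varying inputs, \cite{peterson} adds leakage and obtains an ultimate bound that depends on the size of the inputs as well as their speed. Chung and Kia \cite{chung} prove exponential stability of (\ref{err}), even when roles switch with an average dwell time. They also bound the tracking error of a variant with derivative feedforward, but the rate in their bounds is not specified.

Explicit rates come from regarding (\ref{p1}) and (\ref{p2}) as a primal-dual flow \cite{wang}. They are expressed through extreme curvatures and singular values \cite{qu,ozaslan}. For example, with $\alpha=1$, \cite[Theorem 1]{qu} gives $T_\infty\le8\max\{\|F\|,\lambda_n^2/f\}/\lambda_2^2$. The term $\|F\|/\lambda_2^2$ alone has order $n^4$ on a path and $n^2$ on a square two-dimensional torus with two inputs. Theorem 1 below shows that the true worst-case orders are $n^3$ and $n$, and it gives matching upper and lower bounds on every graph.

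\subsection{Convergence Analysis}

The analysis rests on the quantities
\begin{align*}
b&\triangleq\max\{|v|_F^2:\ |Lv|=1,\ \one\mT v=0\},\\
b_c&\triangleq\max\{|v|_F^2:\ |Lv|=1,\ p\mT v=0\},\\
\tau&\triangleq2\alpha b+\frac n{2\alpha m}+\frac2{\alpha\lambda_2}.
\end{align*}
The maximum of $v\mT Lv$ subject to $|Lv|=1$ is $1/\lambda_2$. Hence (\ref{osc}) gives
\begin{equation}
1/\lambda_2\le b\le1/\lambda_2+m\Delta. \label{bb}
\end{equation}
For $m\ge2$, the \textit{split placement} puts $\lfloor m/2\rfloor$ inputs at $i$ and $\lceil m/2\rceil$ inputs at $j$, where the pair $i,j$ attains $\Delta$. Choose $v$ with $Lv=\Ld(\chi_i-\chi_j)/\sqrt\Delta$ and $p\mT v=0$. Then $v_i-v_j=\sqrt\Delta$, so this placement has
\begin{equation}
b_c\ge v\mT Kv=\mu\Delta,\qquad\mu\triangleq\lfloor m^2/4\rfloor/m\ge2m/9. \label{split}
\end{equation}

Along (\ref{err}), the function $|z|^2/2$ used in \cite{yucelen} has derivative $-\alpha q$, where $q\triangleq|\delta|_F^2$. Adding a cross term to obtain strict decrease is a standard device; see, for example, \cite{qu}. We use
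\[
W(z)\triangleq-\delta\mT u,\qquad u\triangleq\Ld e+(p\mT\Ld e)\one .
\]
The second term in $u$ controls the mean of $\delta$ without introducing $1/f$. Write $\delta=\bar\delta\one+\delta_\perp$ with $\delta_\perp\perp\one$. Since $Lu=e$ and $\dot u=-\delta_\perp-(p\mT\delta-\bar\delta)\one$, we have
\begin{align}
\dot W&=\alpha\delta\mT Fu-|e|^2+|\delta_\perp|^2+n\bar\delta(p\mT\delta-\bar\delta)\nonumber\\
&=-|z|^2+2|\delta_\perp|^2+\alpha\delta\mT Fu+n\bar\delta\,p\mT\delta. \label{Wdot}
\end{align}

\stmt{Lemma 1} For every placement and every $\alpha>0$, we have $\|\exp(tM)\|\le\sqrt3\exp(-t/(3\tau))$ for $t\ge0$. Moreover,
\[
T_\infty\le3\tau,\qquad\tfrac12\max\{n/(\alpha m),\ \alpha b_c\}\le T\le4\tau.
\]

\pf By (\ref{jensen}), $|u|_F\le2|\Ld e|_F\le2\sqrt b\,|e|$ and $|p\mT\delta|\le\sqrt{q/m}$. The sum of the last two terms of (\ref{Wdot}) is therefore at most
\[
\sqrt{q(4\alpha^2b+n/m)}\,|z|\le\tfrac12|z|^2+\bigl(2\alpha^2b+n/(2m)\bigr)q .
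\]
Also, $|\delta_\perp|^2\le q/\lambda_2$. Next,
\[
|W|\le\bigl(|\delta_\perp|/\lambda_2+n|\bar\delta|\sqrt{b/m}\bigr)|e|\le\sqrt{\lambda_2^{-2}+nb/m}\;|z|^2/2,
\]
and the arithmetic-geometric mean inequality gives $\tau^2\ge4(nb/m+4b/\lambda_2)\ge4(nb/m+\lambda_2^{-2})$. Altogether,
\begin{equation}
\dot W\le-\tfrac12|z|^2+\alpha\tau q,\qquad|W|\le\tfrac14\tau|z|^2. \label{Wb}
\end{equation}
Thus $U\triangleq\tau|z|^2/2+W$ lies between $\tau|z|^2/4$ and $3\tau|z|^2/4$, and $\dot U\le-|z|^2/2\le-2U/(3\tau)$. This proves the exponential estimate. Both upper bounds follow, since $3\ln(2\sqrt3)<4$.

For the lower bound, $\|\exp(tM)\|\le2^{-\lfloor t/T\rfloor}$ because $|z|$ is nonincreasing. Integration gives $\|M^{-1}\|\le2T$. The vector $z=(\one,\alpha\Ld K\one)$ has $Mz=(-(\alpha m/n)\one,0)$, so $\|M^{-1}\|\ge n/(\alpha m)$. If $v$ attains $b_c$, then $Fv\perp\one$, and $z=(v,\alpha\Ld Fv)$ has $Mz=(0,-Lv)$. Hence $|Mz|=1$ and $\|M^{-1}\|\ge|z|\ge|z\mT Mz|=\alpha b_c$. \done

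Applying the same function to the velocity of the state bounds the error of each individual agent.

\stmt{Lemma 2} For every placement and every $\alpha>0$,
\[
\frac n{\alpha m}\le\Gamma\le\Bigl[20\tau\Bigl(\frac n{\alpha m}+\alpha m\Delta\Bigr)\Bigr]^{1/2}.
\]
For the split placement, we also have $\Gamma\ge\alpha\mu\Delta$.

\pf The velocity $w=(w_1,w_2)\triangleq(\dot x,\dot\xi)$ is locally Lipschitz, lies in $\IR^n\times\one^\perp$, and satisfies $\dot w=Mw+(\alpha E\dot c,0)$ almost everywhere. From (\ref{p1}) and (\ref{p2}),
\begin{equation}
L\delta=-w_2,\qquad\alpha m\,p\mT\delta=-\one\mT w_1. \label{rec}
\end{equation}
In this proof, evaluate $q$, $u$, and $W$ at $w$, and let $\tilde U\triangleq\tau|w|^2+W$. For any vector $v$, $|v\mT E\dot c|\le\sum_ik_i|v_i|\le\sqrt m\,|v|_F$. Using (\ref{Wb}),
\begin{align*}
\dot{\tilde U}&\le-\tfrac12|w|^2-\alpha\tau q+\alpha(2\tau w_1-u)\mT E\dot c\\
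&\le-\tfrac12|w|^2-\alpha\tau q+2\alpha\tau\sqrt{mq}+2\alpha\sqrt{mb}\,|w|\\
&\le-\tfrac14|w|^2+\alpha\tau m+4\alpha^2mb\ \le\ -\tfrac14|w|^2+3\alpha\tau m.
\end{align*}
Since $\frac34\tau|w|^2\le\tilde U\le\frac54\tau|w|^2$, we obtain $\limsup\tilde U\le15\alpha\tau^2m$ and $\limsup|w|^2\le20\alpha\tau m$. By (\ref{osc}) and (\ref{rec}),
\[
|\delta_i|\le\sqrt\Delta\,|w_2|+\frac{\sqrt n}{\alpha m}|w_1|\le\Bigl(\Delta+\frac n{\alpha^2m^2}\Bigr)^{1/2}|w|,
\]
which proves the upper bound.

If $\dot c$ is constant, then $w$ tends to the equilibrium $w_1=\dot\epsilon\one$, $w_2=\alpha\Ld(\dot\epsilon K\one-E\dot c)$. When all $\dot c_h=1$, (\ref{rec}) gives $\delta\to-n\one/(\alpha m)$. For the split placement, let the inputs at $i$ have slope $1$ and those at $j$ have slope $-1$. Then $E\dot c-\dot\epsilon K\one=2\mu(\chi_i-\chi_j)$, and (\ref{rec}) gives $\delta_i-\delta_j\to2\alpha\mu\Delta$. \done

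We next locate the slowest eigenvalue. A number $s\ne0$ is an eigenvalue of $M$ exactly when
\[
Q(s)\triangleq s^2I+\alpha sF+L^2
\]
has a nonzero null vector $y$; the eigenvector is then $(y,-Ly/s)$. The following proof adapts the quadratic form arguments used for damped second-order systems (see, e.g., \cite{batkai}) to the singular stiffness matrix $L^2$.

\stmt{Lemma 3} For every placement and every $\alpha>0$,
\begin{equation}
|T_\infty-\alpha b_c|\le4/(\alpha f). \label{inst}
\end{equation}
In addition, suppose that $v$ attains $b_c$ and that $|y|_F^2\ge f_0|y|^2$ on $\operatorname{span}\{\one,v\}$. If $\alpha^2f_0b_c\ge4$, then $T_\infty\ge\alpha b_c-2/(\alpha f_0)\ge\alpha b_c/2$.

\pf We begin with the second claim. Since $\one\mT Fv=0$, a vector $y=y_1\one+y_2v$ has $|y|_F^2=my_1^2+b_cy_2^2$ and $|Ly|^2=y_2^2$. Hence
\[
y\mT Q(-\sigma)y\le(\sigma^2/f_0-\alpha\sigma+1/b_c)\,|y|_F^2 .
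\]
The smaller root $\sigma_1$ of the factor in parentheses satisfies
\[
\frac1{\sigma_1}=\frac{\alpha b_c}2\Bigl(1+\sqrt{1-4/(\alpha^2f_0b_c)}\Bigr)\ge\alpha b_c-\frac2{\alpha f_0}.
\]
The second smallest eigenvalue of $Q(-\sigma)$ equals $\lambda_2^2>0$ at $\sigma=0$. By the min-max principle, it is nonpositive at $\sigma_1$. It therefore vanishes somewhere in $(0,\sigma_1]$, so $T_\infty\ge1/\sigma_1$.

Taking $f_0=f$ gives $T_\infty\ge\alpha b_c-4/(\alpha f)$ when $\alpha^2fb_c\ge4$. Otherwise this inequality is trivial. To finish, we show that $T_\infty\le\max\{\alpha b_c,2/(\alpha f)\}$. A nonreal eigenvalue $s$ solves the real quadratic equation $y^*Q(s)y=0$, so $\operatorname{Re}s=-\alpha y^*Fy/(2|y|^2)\le-\alpha f/2$. For real eigenvalues, let $0<\sigma<\min\{1/(\alpha b_c),\alpha f/2\}$. Then $Q(-\sigma)$ is positive definite on the hyperplane $p^\perp$, while $\one\mT Q(-\sigma)\one=\sigma(\sigma n-\alpha m)<0$. Thus $Q(-\sigma)$ has $n-1$ positive eigenvalues and one negative eigenvalue, and is nonsingular. \done

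We can now state the main result. It concerns the same system as Theorem 1 of \cite{yucelen}.

\stmt{Theorem 1} Let $\mathcal G$ be any connected, undirected graph with $n\ge2$ nodes. Let the agents run (\ref{p1}) and (\ref{p2}) with $\alpha=\gamma=1$ and $m\ge2$ inputs, and set
\[
\Theta\triangleq\frac nm+m\Delta .
\]
Then the worst cases over all placements satisfy
\[
\tfrac1{11}\Theta\le T^*\le14\,\Theta,\qquad
10^{-7}\Theta\le T_\infty^*\le11\,\Theta,\qquad
\tfrac2{11}\Theta\le\Gamma^*\le9\,\Theta .
\]
The upper bounds also hold for $m=1$.

\pf Put $R\triangleq n/m$. By (\ref{trace}), $1/\lambda_2\le\sqrt{R\cdot m\Delta/2}\le\Theta/(2\sqrt2)$. With (\ref{bb}), this gives
\[
\tau\le4/\lambda_2+2m\Delta+R/2\le3.5\,\Theta.
\]
The three upper bounds follow from Lemmas 1 and 2. The lower bounds for $T^*$ and $\Gamma^*$ follow from the same lemmas and (\ref{split}), because $\max\{R,2m\Delta/9\}\ge2\Theta/11$. It remains to bound $T_\infty^*$ from below.

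\textit{Case 1: $m\Delta\ge99R$.} Use the split placement and let $v$ attain $b_c$. By (\ref{osc}) and (\ref{split}), $|v|^2\le n\Delta\le\frac92Rb_c$. For $y=y_1\one+y_2v$, the Cauchy--Schwarz inequality gives
\[
|y|^2\le(|y_1|\sqrt n+|y_2||v|)^2\le\tfrac{11}2R\,(my_1^2+b_cy_2^2)=\tfrac{11}2R\,|y|_F^2 .
\]
With $f_0=2/(11R)$, we have $f_0b_c\ge4m\Delta/(99R)\ge4$. Lemma 3 yields $T_\infty\ge m\Delta/9\ge\Theta/10$.

\textit{Case 2: $m\Delta<99R$.} We show that placing all inputs at a suitable single agent produces a slow eigenvalue. Suppose, to the contrary, that $T_\infty^*<10^{-7}\Theta$. Then $T_\infty^*<10^{-5}R$.

Let $M_i$ be the matrix $M$ when all inputs are at agent $i$. Let $S$ be the restriction of $\Ld$ to $\one^\perp$, and let $g_i\triangleq\sqrt n\,\Ld\chi_i$. In the coordinates $(\sqrt n\,\bar\delta,\delta_\perp,e)$,
\[
N_i\triangleq-M_i^{-1}=\begin{bmatrix}R&0&-g_i\mT\\0&0&S\\g_i&-S&S\end{bmatrix}.
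\]
Indeed, the image $(\delta,e)$ of $(a,y,y')$ under this matrix has $L\delta=y'$, $K\delta=\sqrt n\,a\chi_i$, and $Le=\sqrt n\,a(\chi_i-\one/n)-y+y'$. Hence $M_i$ maps it to $-(a,y,y')$.

Define $\ell_i\triangleq|g_i|^2$, $r_i\triangleq g_i\mT Sg_i$, and $t_k\triangleq\tr S^k$. These numbers are nonnegative, and the averages of $\ell_i$ and $r_i$ over $i$ are $t_2$ and $t_3$. With $H(\omega)\triangleq I-\omega S+\omega^2S^2$, taking Schur complements gives
\begin{align*}
\det(I-\omega N_i)&=\det H(\omega)\,\bigl(1-R\omega+\omega^2g_i\mT H(\omega)^{-1}g_i\bigr)\\
&=\det H(\omega)\,\bigl(1-R\omega+\ell_i\omega^2+r_i\omega^3+O(\omega^5)\bigr),
\end{align*}
since $H(\omega)^{-1}=I+\omega S+O(\omega^3)$. Comparing coefficients in $-\ln\det(I-\omega N_i)=\sum_{k\ge1}\omega^k\tr N_i^k/k$, we find
\begin{align}
\tr N_i^3&=R^3-3R\ell_i-3r_i-2t_3, \label{n3}\\
\tr N_i^4&=R^4-4R^2\ell_i+2\ell_i^2-4Rr_i-t_4. \label{n4}
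\end{align}

By (\ref{trace}) and $n\Delta<99R^2$, the squared Frobenius norm of $N_i$ is
\[
R^2+2\ell_i+3t_2\le R^2+3.5\,n\Delta\le348R^2.
\]
By Schur's inequality, this also bounds the sum of the squared moduli of the eigenvalues of $N_i$. Each modulus is at most $T_\infty^*<10^{-5}R$. Consequently, for every $i$,
\begin{equation}
|\tr N_i^3|\le0.004R^3,\qquad|\tr N_i^4|\le0.004R^4. \label{small}
\end{equation}
Now (\ref{n3}) implies $\ell_i\le0.34R^2$, so $2\ell_i^2\le0.68R^2\ell_i$. Averaging (\ref{n3}) and (\ref{n4}) over $i$ gives
\[
\frac1n\sum_i\bigl(\tr N_i^4-1.01R\tr N_i^3\bigr)
\le-0.01R^4-\tr\bigl[S^2(S^2-1.05RS+0.29R^2I)\bigr].
\]
The last trace is nonnegative, because $1.05^2<4\cdot0.29$. The left side is thus at most $-0.01R^4$, whereas (\ref{small}) bounds its modulus by $0.00804R^4$. This contradiction completes the proof. \done

Note that on a vertex-transitive graph all $|\Ld\chi_i|$ are equal, so $\Delta$ lies between two and four times $n^{-1}\sum_{j\ge2}\lambda_j^{-2}$. On the unweighted torus of fixed dimension $d$ with equal sides, $\Delta$ therefore has order $n^{4/d-1}$ for $d\le3$, order $\log n$ for $d=4$, and order $1$ for $d\ge5$. On any graph, $\Theta$ increases with $m$ once $m$ exceeds $\sqrt{n/\Delta}$.

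For the slowest unweighted networks, the leading constant can be found exactly.

\stmt{Theorem 2} Let $\alpha>0$, $\gamma=1$, and $n,m\ge2$. With the maximum taken over all connected, undirected, unweighted graphs on $n$ nodes,
\[
\Bigl|\max_{\mathcal G}T_\infty^*-\alpha\,\frac{\lfloor m^2/4\rfloor}m\cdot\frac{n^3-n}{12}\Bigr|\le\Bigl(\alpha+\frac4\alpha\Bigr)n^2 .
\]
The same estimate holds for the time constant of the path with the inputs split between its two ends. If only one agent is active, then $T_\infty\le(\alpha+4/\alpha)n^2$ on every such graph.

\pf The order $\Delta=O(n^3)$ is known \cite{black}, but we need the constant. Sort the entries of $v=\Ld(\chi_i-\chi_j)$ in decreasing order, and let $J$ be the set of the first $k$ nodes, $1\le k<n$. The sum of $v_a-v_{a'}$ over the edges with $a\in J$ and $a'\notin J$ equals $\sum_{a\in J}(Lv)_a\le1$. There is at least one such edge, and each contributes at least the gap between the $k$th and $(k+1)$st entries. All consecutive gaps are thus at most one, and
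\[
|v|^2=\frac1n\sum_{a<a'}(v_a-v_{a'})^2\le\frac1n\sum_{a<a'}(a-a')^2=\frac{n^3-n}{12}.
\]
Equality holds for the ends of a path. Hence $\Delta\le(n^3-n)/12$, and $1/\lambda_2\le n^2$ by (\ref{trace}).

Any entry $y_a$ of a vector $y$ is its value at an active agent plus at most $n-1$ differences along distinct edges. Therefore $y_a^2\le n|y|_F^2$, which gives $1/f\le n^2$.

If $|Lv|=1$, then $\sum_ik_i(v_i-p\mT v)^2$ is the centered sum of squares of $m$ numbers in an interval of length $\sqrt\Delta$. This convex function is maximized with all numbers at the endpoints, so it is at most $\mu\Delta$. Thus $b_c\le\mu\Delta+n^2$ for every placement, and $b_c\ge\mu\Delta$ for the split placement. If only one agent is active, then $b_c=1/\lambda_2$. All claims now follow from (\ref{inst}). \done

For unit gains and even $m$, the largest time constant is thus asymptotic to $mn^3/48$ as $n\to\infty$. In particular, activating a second agent can raise it from $O(n^2)$ to $n^3/24+O(n^2)$.

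The lower bounds above allow several inputs per agent. The next result shows that the half-life bound of Lemma 1 remains tight in the worst case when this is excluded.

\stmt{Corollary 1} Let $\alpha\ge1$, $\gamma=1$, and $2\le m\le n$. For a given $\mathcal G$, let $\hat T$ and $\hat b$ be the maxima of $T$ and $b$ over placements with at most one input per agent. Then
\[
\max\Bigl\{\frac n{2\alpha m},\frac{\alpha\hat b}{24}\Bigr\}\le\hat T\le\frac{2n}{\alpha m}+16\alpha\hat b.
\]

\pf The upper bound follows from Lemma 1 and $1/(\alpha\lambda_2)\le\alpha b$. For the lower bound, it suffices to find such a placement with $b_c\ge\hat b/12$. Let $K$ and $v\perp\one$ attain $\hat b$. Let $J_0$ consist of the $\lceil m/2\rceil$ agents with largest $|v_i|$, and form $J$ by adding $\lfloor m/2\rfloor$ other agents uniformly at random. Each agent belongs to $J$ with probability at least $m/(3n)$. The centered sum of squares of $v$ on $J$ is $\frac1{2m}\sum_{i,j\in J}(v_i-v_j)^2$. Its expectation is at least
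\[
\frac1{6n}\sum_{i\in J_0}\sum_{j=1}^n(v_i-v_j)^2\ge\frac16\sum_{i\in J_0}v_i^2\ge\frac1{12}v\mT Kv.
\]
Centering changes neither $Lv$ nor $v\mT Lv$, so some active set $J$ has $b_c\ge\hat b/12$. \done

Finally, we ask whether a different linear protocol can be faster. Suppose that each agent has exactly one input and that the network runs
\begin{equation}
\dot\zeta=A[L]\zeta+B[L]c,\qquad x=C[L]\zeta+D[L]c. \label{gen}
\end{equation}
Here $A[L]=\sum_kL^k\otimes A_k$ for a real matrix polynomial $A(\lambda)=\sum_k\lambda^kA_k$ that does not depend on the graph, and likewise for $B$, $C$, and $D$. This allows any fixed number of states per agent and of communication hops. Call (\ref{gen}) \textit{valid} on $\mathcal G$ if, for every constant $c$ and every $\zeta(0)$, the state $\zeta$ is bounded and $x\to\epsilon\one$. The protocol given by (\ref{p1}) and (\ref{p2}) is of this form and is valid. Designs tuned to a known spectral interval, such as the discrete-time estimators of \cite{vanscoy}, are outside this class.

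\stmt{Theorem 3} For each protocol (\ref{gen}), there are constants $\lambda_0,\kappa>0$ with the following property. If the protocol is valid on a connected, undirected graph with $\lambda_2\le\lambda_0$, then for some constant input and $\zeta(0)=0$, the error $\delta(t)$ is not $O(\exp(-rt))$ for any $r>\kappa\lambda_2^2$.

\pf We may assume that the protocol is valid on some graph. Diagonalizing $L$ splits (\ref{gen}) into systems with transfer functions
\[
G(s,\lambda)=C(\lambda)(sI-A(\lambda))^{-1}B(\lambda)+D(\lambda).
\]
Validity and the final value theorem give $G(s,0)\to1$ and $G(s,\lambda_2)\to0$ as $s\downarrow0$.

We use the following fact \cite[Chapter II]{kato}. A matrix that is analytic in $\lambda$ near $0$ is, near $0$, analytically similar to a block diagonal matrix whose first block is invertible at $0$ and whose second block is nilpotent at $0$. Either block may be empty.

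Split $A$ in this way as $\operatorname{diag}(A_{\rm f},A_{\rm s})$, and partition the transformed $B$ and $C$ accordingly. Boundedness of the system with $\lambda=0$ forces $A_{\rm s}(0)=0$ and $B_{\rm s}(0)=0$. Its output has the same limit from every initial state, which forces $C_{\rm s}(0)=0$. Hence $A_{\rm s}/\lambda$, $B_{\rm s}/\lambda$, and $C_{\rm s}/\lambda$ are analytic. Split $A_{\rm s}/\lambda$ in turn as $\operatorname{diag}(X,Y)$, with $X(0)$ invertible and $Y(0)$ nilpotent. Then
\[
G=\bigl[D+C_{\rm f}(sI-A_{\rm f})^{-1}B_{\rm f}\bigr]+\lambda^2C_X(sI-\lambda X)^{-1}B_X+\lambda^2C_Y(sI-\lambda Y)^{-1}B_Y,
\]
where all matrices are analytic in $\lambda$ and depend only on the protocol.

At $s=0$, the first term is $1+O(\lambda)$ and the second is $O(\lambda)$. Also, $\tr Y(0)=0$. We can therefore choose $\lambda_0$ and $\kappa$ so that three conditions hold for $0<\lambda\le\lambda_0$: the sum of the first two terms is nonzero at $s=0$; the spectra of $A_{\rm f}$, $\lambda X$, and $\lambda Y$ are disjoint; and $|\tr Y(\lambda)|\le\kappa\lambda$.

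Now take $\lambda=\lambda_2\le\lambda_0$. Since $G(s,\lambda_2)\to0$ as $s\downarrow0$, the third term is a nonzero strictly proper rational function. It has a pole $s_*$, which is an eigenvalue of $\lambda_2Y$ and, by disjointness, a pole of $G$. By boundedness, all eigenvalues of $\lambda_2Y$ have nonpositive real part. Their sum has modulus at most $\kappa\lambda_2^2$, so $\operatorname{Re}s_*\ge-\kappa\lambda_2^2$. Let $c$ be an eigenvector of $L$ for $\lambda_2$. Then $\epsilon=0$, and the Laplace transform $G(s,\lambda_2)c/s$ of $\delta$ has a pole at $s_*$. This excludes decay at any rate $r>\kappa\lambda_2^2$. \done

Note that if no agent has more than one input, then $b\le\lambda_2^{-1}+\lambda_2^{-2}$. Lemma 1 then gives $T_\infty=O(n+\lambda_2^{-2})$ for unit gains. Consider a growing family of graphs with $\lambda_2=O(n^{-1/2})$, such as paths or tori of dimension at most four. On such a family, Theorem 3 shows that the protocol of \cite{yucelen} has the optimal order of time constant, in the worst case over all nonempty active sets, among protocols that take a valid form (\ref{gen}) when all agents are active.

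\subsection{Concluding Remarks}

For unit gains and at least two inputs, the single quantity $n/m+m\Delta$ determines, up to absolute constants, the worst-case half-life, time constant, and tracking error of the protocol of \cite{yucelen} on every fixed, connected, undirected graph. We have not optimized the constants, least of all $10^{-7}$. For an individual placement, (\ref{inst}) determines the time constant to leading order when $\alpha^2fb_c$ is large. Outside that regime our bounds for a single placement need not match. We also leave open the best time constant attainable by graph-independent linear protocols when $m$ is prescribed and much smaller than $n$.

\end{document}
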